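# When Does the Best Item Take Over? Turnpike Theorems for Unbounded Knapsacks with Random Weights and Nearly Tied Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Turnpike bounds for the unbounded knapsack problem become very large when many items are almost as good as the best one. We ask at what capacity the best item really takes over in this situation. Our items have independent weights, uniform on $\{R+1,\dots,2R\}$, and value-to-weight ratios $1-u_j/Q$, where $0=u_1<u_2\le\cdots$ is a fixed sequence with $u_j\sim j^{1/\gamma}$. With $S=\log\min\{Q,R\}$, the best of the three bounds of Huang and Morin has order $Re^S$. We prove three limit theorems as $S\to\infty$. First, at capacity $\beta RS$ with $\beta$ below an explicit critical value $\beta_c$, the optimal number of units of the best item is asymptotically geometric, given its weight. Second, if $\gamma>1$ then $\beta_c$ is finite, and for $\beta>\beta_c$ the best item fills the fraction $1-\beta_c/\beta$ of the knapsack. The optimal load thus undergoes a Bose–Einstein condensation. Third, for every $\gamma>0$, the smallest valid turnpike bound is asymptotic in probability to an explicit multiple of $RS^{1+1/\gamma}$.

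**Keywords:**

Integer Programming, Knapsack Problem, Phase Transition, Probabilistic Analysis, Turnpike Theorems

## 1. Introduction

In the *unbounded knapsack problem*, item $j$ has weight $a_j$ and value $c_j$, and any number of its units may be placed in a knapsack of capacity $b$. Index the items so that the ratios $v_j=c_j/a_j$ do not increase. A *turnpike theorem* gives a number $h$ such that, for every $b\ge h$, some optimal load contains item 1.

Such theorems go back to Gilmore and Gomory (1966). For $v_1>v_2$, Huang and Morin obtained the bounds $h_I=qa_1$, where $q=\lfloor v_1/(v_1-v_2)\rfloor$, and $h_{II}=(a_1-1)\max_{j\ge2}a_j$, together with a third bound $h_{III}$ close to $qa_2$. Further worst-case bounds appear in Huang *et al.* (2011) and Huang and Tang (2012). Aliev *et al.* (2026) improve the quadratic capacity bound when an optimal solution is known to use many distinct items.

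If $q$ is small, there is little to improve, since no valid bound is less than $a_1$. The difficult case is that of many near ties. Does the best item then really need an enormous capacity to prevail? How likely is it to be used before that, and does it take over gradually or suddenly? We answer these questions for random weights and ratios that accumulate at $v_1$ according to a power law.

The closest earlier work that we know concerns the optimal *value* of random 0–1 problems. Lueker (1982) bounded the expected integrality gap of the knapsack problem by $O(\log^2n/n)$; see also Dyer and Frieze (1989) and Borst *et al.* (2023). We use his idea of balancing the number of cheap loads against the chance that a load fits. Our proofs also adapt the factorial moment method of Borgs *et al.* (2001) for number partitioning, the independent geometric variables used for random partitions by Fristedt (1993) and Vershik (1996), and a covering argument of Erdős and Rényi (1965). Condensation in the ideal Bose gas is classical (see Chatterjee and Diaconis, 2014), and knapsack problems have been studied at an imposed temperature (Williams, 2021). Here no temperature is imposed, and the Bose statistics describe the exact optimum. We know of no earlier limit law for the use of the best item.

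The paper is arranged as follows. Section 2 defines the model and finds the limiting distribution of the number of units of item 1 below the critical capacity. Section 3 determines how much of a larger knapsack is left to the other items, unless $b$ lies just above a multiple of $a_1$, and deduces the condensation. Section 4 gives a turnpike bound that holds with high probability and shows that its leading constant is sharp. Section 5 is a discussion.

## 2. Preliminaries and the First Turnpike Theorem

The problem is to

$$\text{maximize }\sum_j c_jx_j\quad\text{subject to}\quad \sum_j a_jx_j\le b,\qquad x_j\ge0\text{ integer},$$

where $b$ is a positive integer.

Fix $\gamma>0$ and a sequence $0=u_1<u_2\le u_3\le\cdots$ with $u_j/j^{1/\gamma}\to1$. Given a real $Q$ and an integer $R$, there is one item for each $j$ with $u_j<Q$. Its ratio is $v_j=1-u_j/Q$ and its value is $c_j=v_ja_j$. The weights are independent and uniform on $\{R+1,\dots,2R\}$. All limits are taken along arbitrary sequences of parameters with

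$$S=\log\min\{Q,R\}\to\infty .$$

We write *w.h.p.* for "with probability tending to one", and $c,C$ for positive constants that may change from line to line. Since $q=\lfloor Q/u_2\rfloor$, the smallest of $h_I,h_{II},h_{III}$ has order $Re^S$.

The model includes $n$ independent ratios with $P(v>1-u)=u^\gamma$ for $0\le u\le1$, drawn independently of the weights. Indeed, let $G_j$ be the arrival times of a unit Poisson process. The ordered ratios are distributed as $1-(G_j/G_{n+1})^{1/\gamma}$. After division by $v_1$ they have the required form, with $u_j=G_j^{1/\gamma}-G_1^{1/\gamma}$ and $Q=u_{n+1}$. Our results apply conditionally on almost every sequence $(G_j)$.

Our constants come from the functions

$$F(\mu)=\int_1^2\alpha^{-\gamma}\sum_{k\ge1}\frac{e^{-k\alpha\mu}}{k^{\gamma+1}}\,d\alpha$$

and

$$\Phi(\mu,\theta)=-\int_1^2\!\!\int_0^\infty\log\left(1-e^{-\alpha(\mu+\theta t)}\right)\gamma t^{\gamma-1}\,dt\,d\alpha=\Gamma(\gamma+1)\theta^{-\gamma}F(\mu),$$

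defined for $\mu\ge0$ and $\theta>0$. Differentiating twice under the integral shows that $\Phi$ is strictly convex. Put

$$\beta_c=\frac{\zeta(\gamma)\int_1^2\alpha^{1-\gamma}d\alpha}{(\gamma+1)\zeta(\gamma+1)\int_1^2\alpha^{-\gamma}d\alpha}\quad\text{if }\gamma>1,\qquad \beta_c=\infty\quad\text{if }\gamma\le1 .$$

Since $F$ is decreasing and log-convex, the right-hand side of

$$\frac1\beta=\mu+(\gamma+1)\frac{F(\mu)}{|F'(\mu)|}\tag{2.1}$$

increases strictly from $1/\beta_c$ to $\infty$. Thus (2.1) has a unique solution $\mu_\beta>0$ when $0<\beta<\beta_c$. Define $\theta_\beta$ by $(\gamma+1)\Phi(\mu_\beta,\theta_\beta)=1-\beta\mu_\beta$, and put $\kappa_\beta=\gamma\Phi(\mu_\beta,\theta_\beta)/\theta_\beta$. At the point $(\mu_\beta,\theta_\beta)$ we then have

$$\partial_\mu\Phi=-\beta,\qquad \partial_\theta\Phi=-\kappa_\beta,\qquad \Phi+\mu\beta+\theta\kappa_\beta=1.\tag{2.2}$$

As $\beta\uparrow\beta_c$ we have $\mu_\beta\to0$. Also $\beta\mu_\beta\to0$, by (2.1) and the inequality $\mu|F'(\mu)|\le F(0)-F(\mu)$. Hence $\theta_\beta$ and $\kappa_\beta$ tend to

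$$\theta_c=\big(\Gamma(\gamma+2)F(0)\big)^{1/\gamma}\quad\text{and}\quad\kappa_c=\frac{\gamma}{(\gamma+1)\theta_c},$$

which satisfy $\Phi(0,\theta_c)+\theta_c\kappa_c=1$.

We describe a load by a triple $(x_1,x,s)$, where $x=(x_j)_{j\ge2}$ and $s$ is the unused capacity. Put

$$\alpha_j=\frac{a_j}{R},\qquad t_j=\frac{u_j}{S^{1/\gamma}},\qquad \sigma=\frac{Q}{RS^{1/\gamma}},$$

$$w(x)=\sum_{j\ge2}a_jx_j,\qquad W(x)=\frac{w(x)}R,\qquad H(x)=\sum_{j\ge2}t_j\alpha_jx_j .$$

The quantity $\sigma(b-\text{value})$ equals $H(x)+\sigma s$, and we call it the *loss*. The problem is to minimize the loss subject to

$$a_1x_1+w(x)+s=b.\tag{2.3}$$

Capacities just above a multiple of $a_1$ are special, since item 1 alone nearly fills them. We exclude them by the condition

$$P\big(b\bmod a_1\le R/\sqrt Q\big)\to0.\tag{2.4}$$

Under (2.4), w.h.p. every load with $x=0$ has loss greater than $S^2$. The condition is automatic for $2R<b\le Re^{S/3}$. Indeed, each quotient and remainder determine $a_1$, so the probability is at most $e^{S/3}(1+R/\sqrt Q)/R$.

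We reveal the weights in two stages. Split $\{R+1,\dots,2R\}$ into $B=\lceil S^{3+1/\gamma}\rceil$ intervals whose lengths differ by at most one. The *coarse data* are the value of $a_1$ and the intervals containing the other weights. Given these data, the $a_j$ with $j\ge2$ are independent and uniform on intervals of at least $D=\lfloor R/B\rfloor$ integers.

Let $R\bar\alpha_j$ be the right endpoint of the interval containing $a_j$. Define $\bar W,\bar H$ like $W,H$, with $\bar\alpha_j$ in place of $\alpha_j$. If $H(x)\le S^2$, then

$$\|x\|_1\le S^{2+1/\gamma}/u_2,\qquad |W(x)-\bar W(x)|+|H(x)-\bar H(x)|=O(1/S).\tag{2.5}$$

We call the indices $S<j\le2S$ the *bulk*. We write $x=(x',x'')$, where $x''$ is the bulk part of $x$.

**Lemma 2.1** *There is $c>0$ such that, with probability at least $1-e^{-cS}$,*

$$\sum_{S<j\le2S}\sin^2\frac{\omega\alpha_j+\eta t_j\bar\alpha_j}{2}\ge cS\min\{1,\omega^2+\eta^2\}\quad\text{for all }|\omega|\le e^{2\sqrt S},\ |\eta|\le S.\tag{2.6}$$

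**Proof.** Put $\rho=(\omega^2+\eta^2)^{1/2}$ and $\psi_j=\omega+\eta t_j$. The numerator in the $j$th term is $\psi_j\alpha_j+o(\min\{1,\rho\})$. The numbers $t_j$ are bounded on the bulk, and their values on its first and last thirds are separated by a positive constant. So there is a constant $\delta>0$ such that $|\psi_j|\ge\delta\rho$ throughout one of these thirds. This proves (2.6) when $\rho$ is below a small constant $\rho_0$.

For $\rho\ge\rho_0$ and $j$ in that third, we have $\delta\rho_0\le|\psi_j|=o(R)$, and so

$$|Ee^{i\psi_j\alpha_j}|=\frac{|\sin(\psi_j/2)|}{R\,|\sin(\psi_j/2R)|}\le1-c .$$

By Hoeffding's inequality, the sum is at least $cS$ except with probability $e^{-cS}$. Apply this at the $e^{O(\sqrt S)}$ points of a $1/S$-net of the region $\rho\ge\rho_0$. Moving to the nearest net point changes the sum by $O(1)$. ■

We call weights that satisfy (2.6) *regular*. By Markov's inequality, w.h.p. the coarse data are such that irregular weights have conditional probability at most $e^{-cS}$. By the law of large numbers, $S^{-1}\sum_{j\ge2}\delta_{(t_j,\bar\alpha_j)}$ converges vaguely, in probability, to $\gamma t^{\gamma-1}dt\,d\alpha$.

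Convergence may be checked along subsequences. In the proofs of this section and the next, we therefore **fix a sequence of coarse data** with these two properties, along which $\alpha_1$ converges. When (2.4) holds, we also require $b\bmod a_1>R/\sqrt Q$. Probabilities in these proofs are conditional on the coarse data.

For $\mu\ge0$ and $\theta>0$, consider the probability distribution

$$\nu(x)=Z^{-1}e^{-\mu\bar W(x)-\theta\bar H(x)},\qquad Z=\prod_{j\ge2}\left(1-e^{-\bar\alpha_j(\mu+\theta t_j)}\right)^{-1}.$$

A vector $X$ with law $\nu$ has independent geometric coordinates. We always let $(\mu,\theta)$ converge to a point of $[0,\infty)\times(0,\infty)$.

Since $t_j\ge c(j/S)^{1/\gamma}$ for $j\ge2$, the vague convergence extends to continuous functions dominated by a decreasing function of $t$ that is integrable against $t^{\gamma-1}dt$. Together with monotonicity in $\mu$ and $\theta$, this gives

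$$S^{-1}\log Z\to\Phi\quad\text{locally uniformly.}\tag{2.7}$$

In the same way, $\operatorname{Var}_\nu\bar H=O(S)$, and $\operatorname{Var}_\nu\bar W=O(S)$ if $\mu$ has a positive limit.

Let $g$ be the normal density with the mean and covariance of $(\bar W(X''),\bar H(X''))$, and let $g_2$ be its second marginal. Both eigenvalues of the covariance matrix have order $S$, by the argument with thirds in Lemma 2.1. Hence

$$g=O(S^{-1}),\quad|\nabla g|=O(S^{-3/2}),\quad g_2=O(S^{-1/2}),\quad g_2'=O(S^{-1}).\tag{2.8}$$

Within distance $O(\sqrt S)$ of the mean, $g\ge c/S$ and $g_2\ge c/\sqrt S$.

The next lemma counts the loads whose weight lies in a window of length $d=\lceil Re^{-\sqrt S}\rceil$.

**Lemma 2.2** *The following hold uniformly over regular weights, vectors $x'$, integers $m$ and reals $y\le S^2$.*

*(i) The number of $x''$ with $\bar H(x)\le y$ and $w(x)\in[m,m+d)$ is*

$$\frac{d\,Z\,\nu(x')e^{\mu m/R+\theta y}}{\theta R}\Big[g\big(m/R-\bar W(x'),\,y-\bar H(x')\big)+o(S^{-1})\Big].$$

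*(ii) If $\mu=0$, the number of $x''$ with $\bar H(x)\le y$ and $w(x)\in[m,m+d)+a_1\mathbb Z$ is*

$$\frac{d\,Z\,\nu(x')e^{\theta y}}{\theta a_1}\Big[g_2\big(y-\bar H(x')\big)+o(S^{-1/2})\Big].$$

**Proof.** If $\bar H(x')>y$, the counts vanish. The densities are then exponentially small, because $E_\nu\bar H(X'')\ge cS$. So assume $\bar H(x')\le y$.

Put $\tau=d/R$, $Y=(W(X''),\bar H(X''))$ and $p=(m/R-W(x'),\,y-\bar H(x'))$. By (2.5) and the definition of $\nu$, the count in (i) is

$$(1+o(1))\,Z\nu(x')e^{\mu m/R+\theta y}\,E_\nu\chi\big((Y_1-p_1)/\tau,\;Y_2-p_2\big),$$

where $\chi(r,t)=e^{\theta t}\mathbf 1\{0\le r<1,\ t\le0\}$ has integral $1/\theta$. We claim that the expectation is $\tau[g(p)\int\chi+o(1/S)]$.

By monotonicity we may treat the parameter in $\chi$ as fixed. By (2.8), it then suffices to prove the claim for majorants and minorants of $\chi$ with arbitrarily close integrals. These can be chosen to be $O((1+r^2)^{-1}(1+t^2)^{-1})$ and to have compactly supported Fourier transforms. To construct them, enclose $\chi$ between two Schwartz functions and approximate these by Schwartz functions with compactly supported transforms. Then add or subtract a small multiple of $K(r)K(t)$, where $K(t)=(\sin t/t)^2+(\cos t/(t-\pi/2))^2\asymp(1+t^2)^{-1}$.

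For such a function, again denoted by $\chi$, the expectation is

$$\frac{\tau}{4\pi^2}\iint\hat\chi(\tau\omega,\eta)\,\phi(\omega,\eta)\,e^{-i(\omega p_1+\eta p_2)}\,d\omega\,d\eta,$$

where $\phi$ is the characteristic function of $Y$. The integrand vanishes unless $\omega=O(e^{\sqrt S})$ and $\eta=O(1)$.

A geometric variable with ratio $z$ has a characteristic function of squared modulus $(1+4z(1-z)^{-2}\sin^2(\psi/2))^{-1}$ at $\psi$. On the bulk, $z$ stays away from 0 and 1. Thus (2.6) gives $|\phi|\le\exp(-cS\min\{1,\omega^2+\eta^2\})$, and the region $\omega^2+\eta^2\ge1$ is negligible. In the remaining region, rescale both variables by $\sqrt S$. The mean and covariance of $Y$ differ from those of $g$ by $o(1)$. Lyapunov's central limit theorem and dominated convergence now prove the claim. Part (i) follows from (2.5) and (2.8).

For (ii), sum over the translates of $p_1$ by $\alpha_1\mathbb Z$. Poisson summation replaces $(2\pi)^{-1}\int d\omega$ by $\alpha_1^{-1}\sum_{\omega\in(2\pi/\alpha_1)\mathbb Z}$. The terms with $\omega\ne0$ are negligible by the same bound, and the term $\omega=0$ gives $g_2$. ■

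We now pass from windows to exact equality. Suppose that $y$ satisfies

$$0\le y=O(S),\qquad\log Z+\mu b/R+\theta y\le S+O(\log S).\tag{2.9}$$

A *candidate* is an integer triple $(x_1,x,s)$ with $x\ge0$, $x\ne0$, $s\ge0$ and $\bar H(x)+\sigma s\le y$. We require $x_1\ge0$ when $\mu>0$, and allow any integer $x_1$ when $\mu=0$. A candidate is a *hit* if it satisfies (2.3), and a *near hit* if the left-hand side of (2.3) lies in $[b,b+d)$.

For a set of candidates determined by the coarse data, let $N$ be the number of hits, and let $\tilde N$ be the number of near hits divided by $d$. Admitting $x=0$ would change $\tilde N$ by $O((1+y/\sigma)/d)=o(1)$, so Lemma 2.2 can be used to compute $\tilde N$.

**Lemma 2.3** *Assume (2.9).*

*(i) For each $\delta>0$, w.h.p. every hit satisfies $|\bar W(x'')-E_\nu\bar W(X'')|\le\delta S$.*

*(ii) If $\tilde N\to\lambda<\infty$ uniformly over regular weights, then $P(N=0)\to e^{-\lambda}$.*

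**Proof.** Discard the candidates with $|a_1x_1+R\bar W(x)+s-b|>R$, which by (2.5) are never near hits. By (2.9), each remaining vector $x$ has $\nu(x)\ge S^{-O(1)}e^{-S}$. It occurs in at most $3(1+y/\sigma)\le S^{O(1)}Re^{-S}$ candidates. Therefore

$$\#\{\text{candidates with vector }x\}\le S^{O(1)}R\,\nu(x).\tag{2.10}$$

By Chernoff's bound, the vectors that violate the inequality in (i) have $\nu$-measure at most $e^{-cS}$. They occur in at most $S^{O(1)}Re^{-cS}$ candidates, each of which is a hit with probability at most $1/D$. This proves (i). These candidates also contribute only $o(1)$ to $\tilde N$. For (ii), we may thus assume that $\bar W(x'')$ is positive and varies by a factor less than 2 over all candidates.

Fix $k\ge1$. We always have $\tilde N\le S^{O(1)}e^{\sqrt S}$, so irregular weights contribute $o(1)$ to $E\tilde N^k$. Hence $E\tilde N^k\to\lambda^k$. It suffices to prove

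$$E\,N(N-1)\cdots(N-k+1)=E\tilde N^k+o(1),\tag{2.11}$$

since $N$ then converges to a Poisson variable of mean $\lambda$.

Call a $k$-tuple of candidates *separated* if each of its vectors has two coordinates equal to 1 at which all the other vectors vanish. Looking only at the bulk shows that $k$ independent samples from $\nu$ fail to be separated with probability at most $e^{-cS}$. By (2.10), there are at most $S^{O(1)}R^k$ tuples, and at most $S^{O(1)}R^ke^{-cS}$ of them are not separated.

*Case 1: separated tuples.* Condition on all weights except those at the $2k$ distinguished coordinates. The $k$ total weights become independent. Each has a probability function bounded by $1/D$, whose successive values differ by at most $1/D^2$. Thus the probability of $k$ hits differs from $d^{-k}$ times the probability of $k$ near hits by at most $kdD^{-k-1}$. The total difference is at most $S^{O(1)}d/R=o(1)$.

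*Case 2: the other tuples.* They contribute at most $d^{-k}S^{O(1)}R^ke^{-cS}=o(1)$ to the right-hand side of (2.11). For the left-hand side, note that distinct hits have distinct vectors, since $s<a_1$. From a non-separated tuple of distinct hits, choose $r\le k$ members whose vectors form a basis of its span.

This basis is not separated. Suppose that it were. Its distinguished coordinates would show that every vector in the tuple is a non-negative integer combination of the basis. Since $\bar W(x'')$ varies by a factor less than 2, every vector would be a basis vector. The whole tuple would then be separated.

There are thus at most $S^{O(1)}R^re^{-cS}$ choices for the basis. Each consists of hits with probability at most $D^{-r}$, as we see by fixing all weights outside a nonsingular $r\times r$ minor. A vector in the span is determined by $r$ of its coordinates, so by (2.5) the span contains at most $S^{O(1)}$ vectors of hits. The total contribution is at most $S^{O(1)}e^{-cS}$. This proves (2.11). ■

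**Lemma 2.4** *Assume (2.4), and let $y_1\asymp S$ satisfy (2.9). Divide the triples into two classes by a rule determined by the coarse data. Suppose that, for every fixed $T$ and $y=y_1+T$, the two classes have $\tilde N=pe^{\theta T}+o(1)$ and $\tilde N=(1-p)e^{\theta T}+o(1)$, uniformly over regular weights.*

*Consider the minimum loss subject to (2.3), with the above convention on $x_1$. Its difference from $y_1$ is bounded in probability. All minimizers lie in the first class with probability $p+o(1)$, and all lie in the second with probability $1-p+o(1)$.*

**Proof.** We may assume that $p$ converges. Let $L_i$ be the minimum of $\bar H(x)+\sigma s-y_1$ over the solutions of (2.3) in class $i$. Those with $x=0$ have loss greater than $S^2$, so Lemma 2.3 gives

$$P(L_1>T_1,\ L_2>T_2)=\exp\left(-pe^{\theta T_1}-(1-p)e^{\theta T_2}\right)+o(1).$$

Thus $e^{\theta L_1}$ and $e^{\theta L_2}$ converge to independent exponential variables with rates $p$ and $1-p$, a variable of rate zero being infinite. The first is the smaller with probability $p$, and ties have probability zero. By (2.5), replacing $\bar H$ by $H$ changes the relevant losses by $o(1)$. ■

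**Theorem 2.5** *Let $b/(RS)\to\beta$, where $0<\beta<\beta_c$. Then w.h.p. all optimal loads contain the same number $x_1$ of units of item 1. For each fixed $k\ge0$,*

$$P(x_1\ge k\mid a_1)-e^{-k\mu_\beta a_1/R}\to0\quad\text{in probability.}$$

*In particular, the probability that it is optimal to load item 1 tends to $(e^{-\mu_\beta}-e^{-2\mu_\beta})/\mu_\beta$. Moreover, the optimal loss divided by $S$ tends to $\kappa_\beta$ in probability.*

**Proof.** Condition (2.4) holds automatically. By (2.2) and strict convexity, $(1-\Phi-\mu\beta)/\theta$ has the strict maximum $\kappa_\beta$ at $(\mu_\beta,\theta_\beta)$. By (2.7), the function $(S-\log Z-\mu b/R)/\theta$ therefore has local maximizers $(\mu,\theta)$ converging to this point. We use these parameters. With $y_0=E_\nu\bar H$, the first-order conditions read

$$E_\nu\bar W=b/R,\qquad\log Z+\mu b/R+\theta y_0=S.$$

In particular $y_0/S\to\kappa_\beta$.

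Put $f(r,y)=E_\nu\, g(r-\bar W(X'),\,y-\bar H(X'))$ and $f_0=f(b/R,y_0)$. The variances of $\bar W(X')$ and $\bar H(X')$ are $O(S)$, so Chebyshev's inequality gives $f_0\asymp1/S$. Define $y_1$ by

$$Ze^{\mu b/R+\theta y_1}f_0=\theta R(1-e^{-\theta\sigma}).$$

The right-hand side has order $\min\{R,QS^{-1/\gamma}\}=e^{S+O(\log S)}$. Hence $y_1=y_0+O(\log S)$, and (2.9) holds.

Let $z=e^{-\mu\alpha_1}$ and $y=y_1+T$. Apply Lemma 2.2(i) with $m=b-a_1x_1-s$ and with $y-\sigma s$ in place of $y$. Up to $o(1)$, the candidates with $x_1\ge k$ have

$$\tilde N=e^{\theta T}\sum_{x_1\ge k}z^{x_1}\sum_{s\ge0}(1-e^{-\theta\sigma})e^{-\theta\sigma s}\,e^{-\mu s/R}\left[\frac{f(m/R,\,y-\sigma s)}{f_0}+o(1)\right].$$

The numbers $(1-e^{-\theta\sigma})e^{-\theta\sigma s}$ form a probability distribution on $s$. Under it, $\sigma s$ has mean at most $1/\theta$, and $s/R$ has mean $o(1)$. By (2.8), the inner sum is uniformly bounded and tends to 1 for each fixed $x_1$. Since $z$ stays away from 1,

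$$\tilde N=e^{\theta T}\frac{z^k}{1-z}+o(1).$$

Subtracting this from the case $k=0$ gives $\tilde N$ for the complementary class. Replace $y_1$ by $y_1+\theta^{-1}\log(1-z)$ and apply Lemma 2.4 with $p=z^k$. This gives the conditional law and the optimal loss. For each $k$, w.h.p. all optimal loads lie in the same class, so by tightness they have the same $x_1$. Averaging over $a_1$ gives the unconditional probability. ■

**Example 2.6:** Take $n$ ratios uniform on $[0,1]$, and let $R\ge n$. Then $\gamma=1$, $S\sim\log n$ and $\beta_c=\infty$. The value $\mu=1$ in (2.1) corresponds to $\beta\approx0.42$. At capacity $\beta R\log n$, item 1 is thus used with limiting probability $e^{-1}-e^{-2}\approx0.23$. The bound $h_I$ has order $Rn$.

## 3. The Second Turnpike Theorem

The purpose of a turnpike theorem is to remove units of item 1 from the problem. A perfect procedure would leave only the *residual capacity* $r=b-a_1x_1$ of an optimal load. We now determine its size.

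**Theorem 3.1** *Assume (2.4), fix $\varepsilon>0$, and choose an optimal load in any way.*

*(i) If $\gamma>1$ and $b\ge(\beta_c+\varepsilon)RS$, then $r/(RS)\to\beta_c$ in probability.*

*(ii) If $\gamma=1$ and $b\ge(\theta_c^{-1}+\varepsilon)RS\log S$, then $r/(RS\log S)\to\theta_c^{-1}$ in probability.*

*(iii) If $\gamma<1$ and $b/(RS^{1/\gamma})\to\infty$, then $r/(RS^{1/\gamma})$ converges in distribution to $\theta_c^{-1}\sum_{j\ge2}\xi_j/u_j$, where the $\xi_j$ are independent exponential variables of mean 1.*

**Proof.** We prove the assertions for an arbitrarily chosen optimum of the group relaxation (Gomory, 1965), in which $x_1$ may be negative. They imply that w.h.p. all its optima have $r\le b$, that is, $x_1\ge0$. The two problems then have the same optima.

Take $\mu=0$. The function $(1-\Phi(0,\theta))/\theta$ has the strict maximum $\kappa_c$ at $\theta_c$. As in Theorem 2.5, we can choose $\theta\to\theta_c$ so that $\log Z+\theta y_0=S$, where $y_0=E_\nu\bar H\sim\kappa_cS$. Since $\operatorname{Var}_\nu\bar H=O(S)$,

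$$f_0=E_\nu\,g_2\big(y_0-\bar H(X')\big)\asymp S^{-1/2}.$$

Hence $\nu^*(x')=\nu(x')g_2(y_0-\bar H(x'))/f_0$ is a probability distribution with $\nu^*\le C\nu$. Define $y_1$ by $Ze^{\theta y_1}f_0=\theta a_1(1-e^{-\theta\sigma})$. Again $y_1=y_0+O(\log S)$.

Let $\mathcal E$ be any set of vectors $x'$ determined by the coarse data, and let $y=y_1+T$. Sum Lemma 2.2(ii) over $x'\in\mathcal E$ and $s\ge0$, and use (2.8) as before. The candidates with $x'\in\mathcal E$ have $\tilde N=\nu^*(\mathcal E)e^{\theta T}+o(1)$. By Lemma 2.4, the chosen optimum satisfies

$$P(x'\in\mathcal E)=\nu^*(\mathcal E)+o(1).\tag{3.1}$$

Its loss is $O(S)$ w.h.p., so $s=o(R)$. By (2.5) and Lemma 2.3(i),

$$r/R=\bar W(x')+E_\nu\bar W(X'')+o(S)\quad\text{in probability.}\tag{3.2}$$

It remains to study $\bar W$. We have

$$E_\nu(\bar\alpha_jX_j)=\frac{\bar\alpha_j}{e^{\theta t_j\bar\alpha_j}-1}\le\frac1{\theta t_j},\qquad\operatorname{Var}_\nu(\bar\alpha_jX_j)\le\frac1{(\theta t_j)^2}.$$

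The indices $j>S$ contribute $O(S)$ to both the mean and the variance of $\bar W$.

*Case 1: $\gamma>1$.* The limit argument for (2.7) applies to the mean, and gives

$$\frac{E_\nu\bar W}{S}\to\Gamma(\gamma+1)\theta_c^{-\gamma}\zeta(\gamma)\int_1^2\alpha^{1-\gamma}d\alpha=\beta_c .$$

The variance is $O(S+S^{2/\gamma}\sum_{j\le S}j^{-2/\gamma})=o(S^2)$. Chebyshev's inequality, the bound $\nu^*\le C\nu$, (3.1) and (3.2) give (i).

*Case 2: $\gamma=1$.* For $j\le S$, the $j$th mean is $1/(\theta t_j)+O(1)$. Thus $E_\nu\bar W\sim\theta_c^{-1}S\log S$, while the variance is $O(S^2)$. This gives (ii) in the same way.

*Case 3: $\gamma<1$.* Fix $k$. Under $\nu$, the variables $\theta t_j\bar\alpha_jX_j$, $2\le j\le k$, converge to $\xi_2,\dots,\xi_k$. These coordinates contribute at most $k/\theta$ to $E_\nu\bar H$. By (2.8), omitting them changes the density $\nu^*/\nu$ by $o(1)$ in $L^1(\nu)$. They therefore have the same limit under $\nu^*$. Under $\nu^*$, the other coordinates contribute at most $CS^{1/\gamma}\sum_{j>k}1/u_j$ to the mean of $\bar W(X')$. The series converges. Letting $k\to\infty$ and using (3.1) and (3.2) gives (iii). ■

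**Corollary 3.2** *Let $\gamma>1$ and $b/(RS)\to\beta\in(0,\infty)$, where $\beta\ne\beta_c$. Then every optimal load satisfies*

$$\frac{a_1x_1}{b}\to\max\Big\{0,\ 1-\frac{\beta_c}{\beta}\Big\}\quad\text{in probability.}$$

**Proof.** Condition (2.4) is automatic. Use Theorem 2.5 below $\beta_c$ and Theorem 3.1(i) above it. ■

**Remark 3.3:** This is the law of Bose–Einstein condensation, with item 1 as the ground state. The other items absorb capacity up to $\beta_cRS$, and essentially all further capacity goes to item 1. This happens although $v_1-v_2$ is at most of order $e^{-S}$.

**Example 3.4:** For $\gamma=2$,

$$\beta_c=\frac{\pi^2\log2}{9\zeta(3)}\approx0.632 .$$

At capacity $0.6RS$, the number of units of item 1 stays bounded in probability. At capacity $2RS$, item 1 fills about 68% of the knapsack in the limit.

## 4. The Third Turnpike Theorem

So far the capacity has been chosen without knowledge of the weights. A turnpike bound must hold for all larger capacities at once, and it turns out to have a higher order of magnitude. Probabilities in this section are unconditional.

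**Theorem 4.1** *Fix $\gamma>0$ and $\varepsilon>0$. W.h.p., for every integer*

$$b\ge\frac{\kappa_c+\varepsilon}{u_2}\,RS^{1+1/\gamma},$$

*every optimal load contains item 1.*

**Proof.** A load without item 1 has value at most $bv_2$. Its loss is therefore at least $t_2b/R\ge(\kappa_c+\varepsilon)S$. We show that w.h.p. all these capacities admit a smaller loss.

Choose $\beta<\beta_c$ with $\kappa_\beta<\kappa_c+\varepsilon/2$. Set aside the items $4,9,16,\dots$ with square indices. The remaining sequence $(u_j)$ still satisfies our assumptions. Let $I$ consist of the $2R$ consecutive integers starting at $\lceil\beta RS\rceil$. Call a residue modulo $a_1$ *covered* if it contains a capacity in $I$ at which the remaining items achieve loss at most $(\kappa_c+\varepsilon/2)S$.

Theorem 2.5 holds along every sequence of capacities in $I$, and hence uniformly on $I$. Fix $\rho_0\in(0,1/e)$. By Markov's inequality, w.h.p. the set $U$ of uncovered residues has density at most $\rho_0$.

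Now restore the first $k=\lceil3\log S\rceil$ of the reserved items, one at a time. We may add one unit of a restored item $j$ to a load and increase the capacity by $a_j$. This raises the loss by at most $2t_j$. If we also count the residues reached in this way as covered, then $U$ is replaced by $U\cap(U+a_j)$.

The weight $a_j$ is independent of $U$ and $a_1$, and it takes each residue with probability at most $1/R$. If the old density is at most $\rho$, the new density therefore has mean at most $2\rho^2$. It exceeds $\rho^{3/2}$ with probability at most $2\sqrt\rho$.

Put $\rho_i=\rho_0^{(3/2)^i}$. Except with probability $2\sum_{i\ge0}\sqrt{\rho_i}+o(1)$, the final density is at most $\rho_k\le e^{-2S}$. As $\rho_0$ is arbitrary, w.h.p. at most $2Re^{-2S}$ residues remain uncovered. The restored items add $O(k^{1+2/\gamma}S^{-1/\gamma})=o(1)$ to the loss and at most $2Rk$ to the capacity.

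If $R\le Q$, no residue remains uncovered. Otherwise, every $b$ has a covered residue $b-s$ with $0\le s\le2R/Q^2$, and this extra slack costs $\sigma s=o(1)$. For every $b\ge(\beta+1)RS$, we may complete the covering load with units of item 1, which add no loss. The total loss is at most $(\kappa_c+\varepsilon/2)S+o(1)$. ■

The bound is sharp on almost every instance of the model.

**Proposition 4.2** *Let $h^*$ be the smallest integer such that, for every $b\ge h^*$, some optimal load contains item 1. Then*

$$\frac{h^*}{RS^{1+1/\gamma}}\to\frac{\kappa_c}{u_2}\quad\text{in probability.}$$

**Proof.** Theorem 4.1 gives the upper bound. For the lower bound, fix $0<\varepsilon<\kappa_c$ and put

$$y=(\kappa_c-\varepsilon)S,\qquad m=\Big\lfloor\frac{y}{t_2\alpha_2}\Big\rfloor,\qquad b=ma_2 .$$

At this capacity, $m$ units of item 2 have loss at most $y$.

By (2.5), the number of vectors $x$ with $H(x)\le y$ is at most $Ze^{\theta_c(y+1)}$, where $Z$ is evaluated at $(0,\theta_c)$. By (2.7), w.h.p. this is at most $e^{(1-\theta_c\varepsilon/2)S}$. Neither this event nor $b$ depends on $a_1$. Condition on all the other weights.

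A load with $x_1\ge1$ and loss at most $y$ has $x_1\le b/R=S^{O(1)}$ and $s\le y/\sigma$. Each such triple satisfies (2.3) for at most one value of $a_1$. The probability that one of them does so is at most

$$e^{(1-\theta_c\varepsilon/2)S}\,S^{O(1)}\Big(\frac1R+\frac1Q\Big)\to0 .$$

Thus w.h.p. no optimal load at capacity $b$ contains item 1, and

$$h^*>b\ge\frac{\kappa_c-\varepsilon}{u_2}RS^{1+1/\gamma}-2R .$$

Since $\varepsilon$ is arbitrary, the proof is complete. ■

**Example 4.3:** Return to $n$ uniform ratios with $R\ge n$. Here $\theta_c=\pi^2\log2/3$, and $u_2$ is exponential with mean 1. In probability,

$$h_I\sim\frac{na_1}{u_2},\qquad h^*\sim\frac{3}{2\pi^2\log2}\cdot\frac{R\log^2n}{u_2}.$$

At a capacity covered by Theorem 3.1(ii), the residual capacity is smaller still:

$$r\sim\frac{3}{\pi^2\log2}\,R\log n\,\log\log n .$$

## 5. Discussion

For random weights and power-law near ties, the best item takes over in stages. It is used with positive limiting probability at capacities of order $RS$. It fills almost all of the knapsack once a capacity satisfying (2.4) is large compared with $RS$, $RS\log S$ or $RS^{1/\gamma}$, according as $\gamma>1$, $\gamma=1$ or $\gamma<1$. The last capacity at which it is absent has order $RS^{1+1/\gamma}$. Measured in units of $R$, all these scales are polylogarithmic in the best of the bounds of Huang and Morin. By Proposition 4.2, no valid turnpike bound can have a smaller leading constant than that of Theorem 4.1 in this model.

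The results are asymptotic and do not certify a bound for an individual instance. Since $S$ is a logarithm, convergence may be slow, and we report no computational experiments.

Three questions remain open. The first is the behavior at $\beta=\beta_c$ and, for $\gamma\le1$, between the ranges of Theorems 2.5 and 3.1. The second is the effect of weights that come close to zero, since light items can fill unused capacity cheaply. The third is whether, with several constraints, the load condenses onto an optimal basis of the linear relaxation.

**References**

- Aliev I, Averkov G, Jones W, Oertel T. Optimal Proximity Bound and Product Function Estimates in Integer Linear Programming. arXiv:2606.13579; 2026.
- Borgs C, Chayes J, Pittel B. Phase Transition and Finite-Size Scaling for the Integer Partitioning Problem. Random Structures and Algorithms 2001; 19; 247-288.
- Borst S, Dadush D, Huiberts S, Tiwari S. On the Integrality Gap of Binary Integer Programs with Gaussian Data. Mathematical Programming 2023; 197; 1221-1263.
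- Chatterjee S, Diaconis P. Fluctuations of the Bose–Einstein Condensate. Journal of Physics A 2014; 47; 085201.
- Dyer M, Frieze A. Probabilistic Analysis of the Multidimensional Knapsack Problem. Mathematics of Operations Research 1989; 14; 162-176.
- Erdős P, Rényi A. Probabilistic Methods in Group Theory. Journal d'Analyse Mathématique 1965; 14; 127-138.
- Fristedt B. The Structure of Random Partitions of Large Integers. Transactions of the American Mathematical Society 1993; 337; 703-735.
- Gilmore P, Gomory R. The Theory and Computation of Knapsack Functions. Operations Research 1966; 14; 1045-1074.
- Gomory R. On the Relation between Integer and Noninteger Solutions to Linear Programs. Proceedings of the National Academy of Sciences 1965; 53; 260-265.
- Huang P, Lawley M, Morin T. Tight Bounds for Periodicity Theorems on the Unbounded Knapsack Problem. European Journal of Operational Research 2011; 215; 319-324.
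- Huang P, Morin T. New Turnpike Theorems for the Unbounded Knapsack Problem. Preprint, Optimization Online.
- Huang P, Tang K. A Constructive Periodicity Bound for the Unbounded Knapsack Problem. Operations Research Letters 2012; 40; 329-331.
- Lueker G. On the Average Difference between the Solutions to Linear and Integer Knapsack Problems. In: Applied Probability–Computer Science: The Interface, Vol. 1. Birkhäuser: Boston; 1982.
- Vershik A. Statistical Mechanics of Combinatorial Partitions, and Their Limit Shapes. Functional Analysis and Its Applications 1996; 30; 90-105.
- Williams M. Large W Limit of the Knapsack Problem. arXiv:2107.14080; 2021.
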